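# An Explicit Gap Sequence for Shellsort: Average Cost Below $N\log^2N$ Without Random Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

Shellsort with random gaps is now known to use $O(N\log N)$ operations on average. The proofs do not name a good sequence, and the fastest known deterministic search for one takes time $\exp(N^{2/3+o(1)})$. For gaps given by a rule, the best average-case bound has remained Pratt's $O(N\log^2N)$.

We improve that bound. For each length $N$ we write down a strictly decreasing table of $\Theta(\log N)$ gaps of the form $2^a3^b5^c$. Its average cost on a uniformly random permutation is

$$\Theta\bigl(N\log^{3/2}N\bigr).$$

If the gaps need not decrease, an explicit completion of the table has average cost $O(N\log N\log\log N)$.

The table is arranged so that each group of passes leaves enough randomness in the array to make the rounding errors of the next group nearly independent. The constants are large, and the results are asymptotic. We do not reach $O(N\log N)$, and the decreasing table has a polynomially larger worst case.

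## 1 Introduction

### 1.1 Random gaps, explicit gaps, and the $\log^2$ barrier

A pass of Shellsort with gap $g$ applies insertion sort to each residue class of positions modulo $g$ [Sh]. Pratt's gaps $2^a3^b<N$ cost $\Theta(N\log^2N)$ on every input [Pr]. With $O(\log N)$ passes, the best worst-case bounds have the form $N\exp(O(\sqrt{\log N}))$ [IS], and this form cannot be improved [PPS].

Sedgewick asked whether some sequence has average cost $O(N\log N)$ [Se]. Such a sequence must have $\Theta(\log N)$ terms [JLV]. Du and Wan [DW] and, independently, Pang [Pa1] recently answered yes. They draw fresh random gaps at every scale and obtain a fixed table by averaging. A good table can be found in randomized polynomial time [DW], or deterministically in time $\exp(N^{2/3+o(1)})$ [Pa2].

Implementations use a short rule. Liu [Li] found a rational-geometric rule by program search. After a sparse completion, he proved a worst-case bound $N^{1.0243}$, whose exact exponent matches a lower bound of Zang [Za]. He asked whether average-case theory can account for the rule's performance.

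We do not analyze Liu's particular sequence. We address the more basic question behind his: can a sparse rule be proved to have average cost close to $N\log N$? To our knowledge, no table computable in deterministic polynomial time was known to have average cost $o(N\log^2N)$. Among such tables with $O(\log N)$ passes, even $N\operatorname{polylog}N$ was not known.

### 1.2 From random gaps to recycled randomness

A random gap is independent of the array that it meets. A fixed gap has no such protection, since earlier passes might arrange the remaining disorder so that later passes cannot remove it. The only randomness left to exclude this is in the input, and sorting consumes it.

Our starting point is the compound sequences [KOP] that appear in Liu's proof after denominators are cleared. We use such sequences as the gaps themselves, so that consecutive gaps have a rational ratio of bounded height. A pass is then an exact averaging step plus a rounding error, and the error depends only on certain counts modulo a prime power.

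The table raises the exponent of one prime while lowering that of another, and then exchanges their roles. We show that the counts left by one such *sweep* are nearly uniform modulo the powers used in the next. This restores independence at every turn. Uniformity requires fluctuations of about $\sqrt{\log N}$ periods, which explains the exponent $3/2$.

Several ingredients are standard. Splitting a discrete process into averaging and rounding is the method of Rabani, Sinclair, and Wanka for load balancing [RSW]. The gain from independent rounding appears in [HT, FS], where the algorithm supplies the randomness. Lemma 3.10 is an elementary relative of Gaussian smoothing modulo a lattice [MR]. Thresholding the keys and charging passes to displacement are used in [DW, Pa1, Pa2].

### 1.3 Contributions

1. **An explicit table below Pratt's bound.** It has $\Theta(\log N)$ strictly decreasing gaps, is computable in time $\operatorname{polylog}N$, and has average cost $\Theta(N\log^{3/2}N)$. Like Shell's original table, it depends on $N$.

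2. **A nearly optimal completion.** Inserting multiples $7^kg$ before the gaps $g$ gives average cost $O(N\log N\log\log N)$. The completed table is not decreasing.

3. **Regeneration of independence.** We show that a deterministic sweep can supply the randomness needed to analyze the next one, with polynomially small error in total variation.

## 2 The Gap Table

### 2.1 A path through the exponents

Logarithms are to base 2, and $\ln$ is the natural logarithm. Fix a sufficiently large integer $\Delta$, and then an integer $\Lambda$ sufficiently large in terms of $\Delta$. We assume that $N$ is large; for smaller $N$, use the single gap 1. Put

$$\ell=\lceil\log(\Lambda\log N)\rceil,\qquad L=2^\ell,\qquad T=\lfloor\log N\rfloor-2\ell .$$

Constants in $O$, $\lesssim$ and $\asymp$ depend only on $\Delta$, except when we replace $L$ by $\log N$. The *$q$-part* of an integer is the largest power of the prime $q$ dividing it.

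For $v=(x,y,z)\in\mathbb R_{\ge0}^3$, put $|v|=x+y+z$ and

$$G(v)=2^{\lfloor x\rfloor}\,3^{\lfloor y/\log3\rfloor}\,5^{\lfloor z/\log5\rfloor}.$$

Then $2^{|v|}/30<G(v)\le2^{|v|}$.

We move $v$ along a polygonal path made of *sweeps*. A sweep has two edges. On its *diagonal*, the coordinate of one *opening* prime rises from 0, while the other, *closing*, coordinates fall. On its *tail*, only a closing coordinate falls. The first two sweeps are

$$\begin{aligned}
&\text{sweep 1:}&(0,0,T+2\ell)&\to\bigl(0,\tfrac T4,\tfrac{19T}{36}+2\ell\bigr)\to\bigl(0,\tfrac T4,\tfrac{19T}{36}+\ell\bigr),\\
&\text{sweep 2:}&\bigl(0,\tfrac T4,\tfrac{19T}{36}+\ell\bigr)&\to\bigl(\tfrac T2,0,\ell\bigr)\to\bigl(\tfrac T2,0,0\bigr).
\end{aligned}$$

Their diagonals have slopes $s_1=9/17$ and $s_2=9/14$, measured as rise per unit of total fall.

Set $\alpha_2=T/2$. For $j\ge3$, let $s_j=7/9$ if $j$ is odd and $s_j=9/14$ if $j$ is even. As long as $\alpha_{j-1}\ge\ell+5\Delta$, put $\alpha_j=s_j(\alpha_{j-1}-\ell)$ and let sweep $j$ be

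$$\begin{aligned}
(\alpha_{j-1},0,0)&\to(\ell,\alpha_j,0)\to(0,\alpha_j,0)&&(j\text{ odd}),\\
(0,\alpha_{j-1},0)&\to(\alpha_j,\ell,0)\to(\alpha_j,0,0)&&(j\text{ even}).
\end{aligned}$$

When $\alpha_{j-1}<\ell+5\Delta$, sweep $j$ is the last. It is a single edge to the origin and has no diagonal. Odd sweeps open the prime 3, and even sweeps open the prime 2. There are $O(\log\log N)$ sweeps, and

$$\tfrac12<s_j<1\quad(j\ge1),\qquad s_js_{j+1}=\tfrac12\quad(j\ge2).\tag{1}$$

On every edge, $|v|$ drops by some amount $D\ge\Delta$. Cut the edge into $\lfloor D/\Delta\rfloor$ equal steps, each with a drop $\delta\in[\Delta,2\Delta)$. Let $v_1,\dots,v_p$ be the endpoints of all the steps, in order. The table is

$$\boxed{\ \mathcal H_N=(g_1,\dots,g_p),\qquad g_t=G(v_t).\ }$$

Up to factors $N^{o(1)}$, the sweeps end at the gaps $N^{7/9},N^{1/2},N^{7/18},N^{1/4},\dots$. All coordinates are rationals with polylogarithmic numerators and denominators. Hence exact integer comparisons compute the table in time $\operatorname{polylog}N$.

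Put $g_0=N$. Then

$$2^\delta/30\le g_{t-1}/g_t\le60\cdot2^\delta .\tag{2}$$

So $N>g_1>\dots>g_p=1$ and $p\asymp\log N$.

### 2.2 Consecutive sweeps match

Pass $t$ belongs to the sweep containing its step. Write

$$g_t=d_tP_t,\qquad g_{t-1}=d_t^-P_t^-,$$

where $P_t$ and $P_t^-$ are the parts belonging to the opening prime of that sweep. For $t\ge2$, the ratios

$$A_t=d_t^-/d_t,\qquad B_t=P_t/P_t^-$$

are bounded coprime integers with $A_t>B_t$. On a diagonal, $2\le B_t\le3\cdot2^{7\Delta}$. Elsewhere $B_t=1$. Also

$$M_t:=\operatorname{lcm}(g_{t-1},g_t)=d_t^-P_t=A_tg_t=B_tg_{t-1}.$$

Let $t$ be a diagonal pass of sweep 2, or any pass of a later sweep. Suppose it lies in sweep $j+1$, and let $q$ be the opening prime of sweep $j$. The $q$-part $Q_t$ of $g_{t-1}$ exceeds 1, and it equals $d_t^-$ when $j\ge2$.

The *source* $r(t)$ is the first pass $r$ of sweep $j$ with $Q_t\mid P_r$. It is a diagonal pass, and $P_{r(t)}\asymp Q_t$. The number $d_t^-$ divides all of $g_{r(t)},\dots,g_{t-1}$. Put $H_t=g_{r(t)}/d_t^-$.

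**Lemma 2.1 (Matching).** For these passes,

$$LP_t^2\ \lesssim\ H_t\ \lesssim\ LP_t^2\bigl(1+(L/Q_t)^{14/9}\bigr).$$

*Proof.* Equalities between logarithms below hold up to $O(1)$.

If $j=1$, write $v_t=\bigl((1-\theta)T/2,\ \theta T/4,\ 19\theta T/36+\ell\bigr)$. The point of the first diagonal with the same second coordinate has $|v|=T+2\ell-2\theta T/9$. Since $\log d_t^-=7\theta T/9+\ell$, we get

$$\log H_t=\ell+(1-\theta)T=\ell+2\log P_t.$$

If $j\ge2$, put $o=\log Q_t$. Then $H_t\asymp d_{r(t)}$, so (1) gives

$$\log H_t=\ell+(\alpha_j-o)/s_j=\ell+2s_{j+1}(\alpha_j-o).$$

On the diagonal of sweep $j+1$, this is $\ell+2\log P_t$. On the tail, $o\le\ell$, and it exceeds that value by $2s_{j+1}(\ell-o)$. In the last sweep, $P_t=1$ and $o\le\alpha_j<\ell+5\Delta$. In each case the claim follows from $2s_{j+1}\le14/9$. ∎

## 3 A Sub-$N\log^2N$ Bound

The cost of a run is its number of comparisons and moves. If pass $t$ removes $I_t$ inversions from its residue classes, its cost lies between $I_t$ and $O(N+I_t)$.

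**Theorem 3.1 (Main bound).** Let $\Delta$, and then $\Lambda$, be sufficiently large constants.

1. On a uniformly random permutation of $N$ keys, Shellsort with the decreasing table $\mathcal H_N$ has expected cost $\Theta(N\log^{3/2}N)$.
2. Put $K=\lceil\log_7L\rceil$. Replace each $g_t$ with $t\ge2$ by $7^Kg_t,\dots,7g_t,g_t$, omitting values that are at least $N$. The resulting non-monotone table has expected cost $O(N\log N\log\log N)$.

### 3.1 One pass as averaging plus rounding

Take the keys to be independent and uniform in $[0,1]$, at positions $0,\dots,N-1$. Fix a threshold $u$, and call the keys below it *tokens*. Let $n$ be their number.

We regard the tokens as a finite subset of $\mathbb Z_{\ge0}$. A pass with gap $g$ moves the tokens of each class modulo $g$, called a *column*, to the lowest positions of that column. The lowest empty position of a sorted column is its *top*.

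For a modulus $m$ and $0\le x<m$, let $C_m(x)$ count the tokens at positions congruent to $x$. Define

$$F_m(x)=x+mC_m(x)-(m-1)/2,$$

and extend $F_m$ periodically. A pass does not change $F_m$ if $m$ divides its gap.

For periodic functions on $\mathbb Z$, let $\|\cdot\|$ be the root mean square, and let $\Pi_m$ average over each class modulo $m$. The $\Pi_m$ are orthogonal projections, and $\Pi_m\Pi_{m'}=\Pi_{\gcd(m,m')}$. Direct summation gives $\Pi_mF_{m'}=F_m$ when $m\mid m'$. Hence

$$\Pi_mF_{m'}=F_{\gcd(m,m')},\qquad F_1=n.\tag{3}$$

Let $f_t$ be $F_{g_t}$ after pass $t$, and let $w_t(i)$ be the top of the column of $i$ at that time. Then $f_t=w_t-(g_t-1)/2$.

For $t\ge2$, the *rounding error* is $\eta_t=F_{M_t}-F_{g_{t-1}}$, evaluated before pass $t$. The old columns are sorted, so

$$\eta_t(i)=\bigl((i-w_{t-1}(i))\bmod M_t\bigr)-\tfrac12(M_t-g_{t-1}).\tag{4}$$

In particular $|\eta_t|\lesssim g_t$.

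By (3), $f_t=\Pi_{g_t}(f_{t-1}+\eta_t)$. Put $m(r,t)=\gcd(g_r,\dots,g_t)$. Iterating gives, for $1\le a\le t$,

$$f_t=\Pi_{m(a,t)}f_a+\sum_{a<r\le t}\Pi_{m(r,t)}\eta_r .\tag{5}$$

Set $\eta_1=f_1-n$, so that $f_t-n=\sum_{r\le t}\Pi_{m(r,t)}\eta_r$.

For $r\ge2$, call $\eta_r$ *alive at $t$* if $m(r,t)\nmid g_{r-1}$. Call $\eta_1$ alive at $t$ if $m(1,t)>1$. By (3), a term that is not alive vanishes. Define

$$\omega_r=\sum_{\substack{t\ge r\\ \eta_r\text{ alive at }t}}\frac{\sqrt{m(r,t)\,g_r}}{g_t},\qquad
\Gamma_r(u)=\max_{m\mid g_r}\frac{\mathbb E\|\Pi_m\eta_r\|^2}{m\,g_r}.$$

The weight $\omega_r$ depends only on the table. The quantity $\Gamma_r$ would be bounded if the rounding errors were independent and centered.

**Lemma 3.2 (Cost).** Let $D_t$ be the sum, over all keys, of the distance to the final position after pass $t$. Both the expected total cost and $\sum_t\mathbb ED_t/g_t$ are

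$$\lesssim\ Np+N\sum_r\omega_r\int_0^{1/2}\sqrt{\Gamma_r(u)}\,du.$$

*Proof.* In an inverted pair at distance $h$, one key is more than $h/2$ from its final position. Charge the pair to that key. A pass with any gap $g$, applied after pass $t$, then costs

$$O(N+D_t/g).\tag{6}$$

The first pass costs $O(N)$. By (2), it remains to bound $\sum_t\mathbb ED_t/g_t$.

Let $W_t(u)$ be the size of the symmetric difference between the token set after pass $t$ and $[0,n)$. The sum of these sizes over all rank thresholds $n=0,\dots,N$ is $D_t$. Ranks are independent of the set of key values, and $\int_0^1\Pr(n=k)\,du=1/(N+1)$ for each $k$. Reversing the array and complementing the keys exchanges $u$ and $1-u$. Therefore

$$\mathbb ED_t=2(N+1)\int_0^{1/2}\mathbb EW_t(u)\,du.\tag{7}$$

The tops of the set $[0,n)$ lie in $[n,n+g_t)$. Summing over columns gives $W_t\le\|f_t-n\|+g_t/2$. Finally, $\mathbb E\|f_t-n\|$ is at most the sum of $\sqrt{\Gamma_r\,m(r,t)\,g_r}$ over the errors alive at $t$. ∎

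We next record two estimates that hold for any gaps. At any fixed stage, let $\pi(i)$ be the probability of a token at $i$, with $\pi(i)=1$ for $i<0$.

**Lemma 3.3 (Regularity).** We have $\sum_i|\pi(i)-\pi(i-1)|\le2$. For every $m$ and $x$,

$$|\mathbb EF_m(x)-uN|\le3m,\qquad \mathbb E\|F_m-uN\|^2\le m\,uN+9m^2.$$

*Proof.* Passes commute with the shift $S\mapsto\{0\}\cup(S+1)$. They do not increase the size of the symmetric difference of two token sets. The input and a shifted copy can be coupled to differ only at $0$ and $N$. This proves the first claim.

It follows that the $m$ numbers $\mathbb EC_m(x)$ differ by at most 2. Their average is $uN/m$, which gives the second claim.

Adding one input token changes the output at exactly one position. The Efron–Stein inequality bounds the variance of a function of independent variables by the sum of its expected one-variable variances. Thus $\sum_x\operatorname{Var}C_m(x)\le uN$, and the third claim follows. ∎

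For $r\ge2$ and $m\mid g_r$, (3) gives

$$\Pi_m\eta_r=F_m-F_{\gcd(m,g_{r-1})}.\tag{8}$$

Likewise $\Pi_m\eta_1=F_m-F_1$. By orthogonality, both have norm at most $\|F_m-uN\|$. Together with (4), this gives

$$\Gamma_1\lesssim1,\qquad \Gamma_r\lesssim\min\{g_r,\ 1+uN/g_r\}\lesssim1+\sqrt{uN}\quad(r\ge2).\tag{9}$$

This will suffice for very small thresholds. In Sections 3.2–3.4 we assume

$$N^{-0.21}\le u\le\tfrac12.\tag{10}$$

### 3.2 Residues and a reference process

Fix a sweep other than the first, with passes $a+1,\dots,b$. Its opening prime does not divide $g_a$.

For a pass $t$ of this sweep, let $Y_t^-$ and $Y_t$ be the vectors of token counts modulo $d_t^-$ and modulo $d_t$, taken before the pass. Thus $Y_{t+1}^-=Y_t$ for $t<b$. Put

$$X_t=Y_t^-\bmod P_t.$$

A *fiber* is the set of $A_t$ classes modulo $d_t^-$ inside one class modulo $d_t$. The fiber sums of $X_t$ equal $Y_t$ modulo $P_t$. To *resample* $X_t$ is to replace it by a uniformly random vector with the same fiber sums.

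Let $\varepsilon_t$ be the total variation distance between the law of $(Y_t,X_t)$ and its law after resampling. As a function of the law of $Y_t^-$, it is convex, and it is 2-Lipschitz in total variation.

**Lemma 3.4 (Residues determine the errors).** On a class $x$ modulo $d_t^-$, the error $\eta_t$ is a fixed function of the entries of $X_{a+1},\dots,X_t$ indexed by subclasses of $x$.

*Proof.* By (5),

$$f_{t-1}=F_{d_t^-}+\sum_{a<r<t}\Pi_{d_t^-P_r}\eta_r .\tag{11}$$

By induction, the stated entries determine the sum on the class $x$. The first term is $d_t^-Y_t^-(x)$ plus a constant, so $X_t(x)$ determines it modulo $d_t^-P_t=M_t$. By (4), nothing more is needed. ∎

The *reference process* of the sweep starts from a $g_a$-sorted token set with independent column counts. Each count is a uniform element of $\{0,\dots,P_b-1\}$ plus two independent fair bits. The process then performs the passes $a+1,a+2,\dots$. We mark its variables with a star.

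Up to pass $t\le b$, its classes modulo $d_t$ evolve independently. Its initial counts are uniform modulo $P_b$.

Add $P_t^-$ to one initial count inside a class modulo $d_t^-$. This leaves $X_r^*$ unchanged for $r<t$. By (11), it raises every top $w_{t-1}^*(i)$ in that class by $g_{t-1}$. These tops modulo $M_t$ depend only on the initial counts modulo $P_b$. Therefore

$$w^*_{t-1}(i)\text{ is uniform on its }B_t\text{ possible classes modulo }M_t,\qquad\mathbb E\eta_t^*(i)=0.\tag{12}$$

**Lemma 3.5 (Coupling).** The law of $(Y_t,X_t,\dots,X_{a+1})$ is within $\varepsilon_{a+1}+\dots+\varepsilon_t$ of the following law. Draw $Y_t$ from its true law. Then draw $X_t,X_{t-1},\dots,X_{a+1}$ in turn, each uniformly subject to the fiber sums given by the preceding vector.

In the reference process, given $Y_t^*\bmod P_b$, the vectors $X_t^*,\dots,X_{a+1}^*$ follow exactly this rule.

*Proof.* For $r<t$, the tuple $(Y_t,X_t,\dots,X_{r+1})$ is a function of $Y_r$. The fiber sums of $X_r$ are $X_{r+1}\bmod P_r$. Given this tuple, the law of $X_r$ is therefore at mean distance at most $\varepsilon_r$ from the stated uniform law. Add these errors.

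In the reference process, the initial counts are uniform modulo $P_b$. Hence $(Y_r^-)^*\bmod P_b$ is uniform given its fiber sums modulo $P_b$, and the same argument has no error. ∎

**Lemma 3.6 (Variance).** Let $r\ge2$.

1. If $r$ lies in sweep 1 or 2, then $\Gamma_r$ is at most a constant times the 3-part of $d_r^-$.
2. If $r$ lies in a sweep $j\ge2$ with first pass $a+1$, and $\varepsilon_{a+1}+\dots+\varepsilon_r\le1/N$, then $\Gamma_r\lesssim1$.

*Proof.* Only divisors $m$ of $g_r$ with $m\nmid g_{r-1}$ matter. Replacing such an $m$ by $\operatorname{lcm}(m,P_r)$ multiplies it by at most $B_r$ and cannot decrease $\|\Pi_m\eta_r\|$. So assume $P_r\mid m$.

Then $\Pi_m\eta_r(x)$ is an average of $M_r/m$ values $\eta_r(i)$, each of size $O(g_r)$. The points $i$ are distinct modulo $d_r^-$. If these values split into independent families of size at most $k$, the average has variance $O(kmg_r)$.

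For part 1, the 5-part of $g_{r-1}$ divides all gaps used before pass $r$. Its residue classes are therefore independent, and we may take $k$ to be the 3-part of $d_r^-$. The mean of the average is $O(m)$ by (8) and Lemma 3.3.

For part 2, pass to the law in Lemma 3.5. This changes the second moment by $O(g_r^2/N)$. Condition on $Y_r$. By Lemma 3.4, the errors in different classes modulo $d_r$ are independent, so we may take $k=A_r$.

Since $A_r\ge2$, each single entry of $X_r$ is uniform. The entries below it are generated as in the reference process. Each $\eta_r(i)$ thus has its reference law, which has mean zero by (12). ∎

### 3.3 Fair bits survive the passes

To bound $\varepsilon_t$, we run the process while keeping some of its randomness hidden. At each stage there are *known tokens* and *free sites*. Given everything revealed, each free site holds a token according to its own independent fair bit.

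In the true process, no token is known at the start. Each array position is free independently with probability $2u$.

At a pass, call a new column *rich* if it contains at least two free sites, and *poor* otherwise. In each column, reveal the bits from the lowest upward until at most one is hidden. After sorting, the known tokens fill the bottom of the column, and the surviving free site, if any, is the next position. All choices use only revealed information, so the hidden bits remain independent and fair.

In the reference process, the two fair bits of each initial column are treated in the same way. All its initial columns are rich.

These rules act inside columns. They preserve the independence of the classes modulo any common divisor of the gaps used so far.

We will use a Chernoff bound. If $Z$ is a sum of independent indicators with mean at least $\mu\ge1$, then

$$\Pr(Z\le1)\le\mu\,\mathbb E\mu^{-Z}\le e\mu e^{-\mu}.\tag{13}$$

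**Lemma 3.7 (Richness persists).** Let $t\ge2$ be a pass of sweep 1 or 2 in the true process, or a pass of a sweep in that sweep's reference process. Suppose each old column is poor with probability at most $1/(8B_t)$. Then each new column is poor with probability at most $2^{-8\Delta}$.

*Proof.* Put $g=g_{t-1}$. Let $A$ be the 5-part of $A_t$ in the true process, and let $A=A_t$ in the reference process. Then

$$R':=A/B_t\ge2^{\Delta/10}/30 .$$

On the diagonal of sweep 2 in the true process, this holds because a step lowers $z$ by $1.9\delta$ and raises $x$ by $1.8\delta$. In all other cases $R'=g_{t-1}/g_t$.

Fix a new column, and a class $S$ modulo $M_t/A$ inside it. The set $S$ consists of $A$ classes modulo $M_t$. They lie in $A$ independent old columns. Indeed, they are distinct modulo the 5-part of $g$ in the true process, and modulo $d_t^-$ in the reference process.

Let $\tau(i)$ be the probability that $i$ is an old top. Then

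$$\Bigl|\sum_{i\in S}\tau(i)-R'\Bigr|\le4,\tag{14}$$

and the same holds for $S-g$. In the reference process this follows from (12). In the true process, $\tau(i)=\pi(i-g)-\pi(i)$ has sum $g$ and, by Lemma 3.3, variation at most 4. Its sums over any two classes of one modulus therefore differ by at most 4.

Let $\tau_0(i)$ be the probability that $i$ is the top of a poor column. Let $\varphi(i)$ be the probability that $i$ is a free site. Let $\psi(i)$ be the probability that the column of $i$ is rich and that its known tokens, counted just before the last bit was revealed, would have top $i$. Two fair bits remained at that moment, so

$$\tau(i)=\tau_0(i)+\frac{\psi(i)+2\psi(i-g)+\psi(i-2g)}4,\qquad \varphi(i)\ge\frac{\psi(i)+\psi(i-g)}2 .$$

In particular $\tau(i-g)\ge\psi(i-2g)/2$. Hence

$$\varphi(i)\ge\tau(i)-\tfrac12\tau(i-g)-\tau_0(i).$$

Summing over $S$, the expected number of free sites in $S$ is at least

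$$(R'-4)-\tfrac12(R'+4)-\frac A{8B_t}\ \ge\ \frac{R'}4 .$$

This number is a sum of independent indicators. Apply (13). ∎

The conclusion implies the hypothesis for the next pass. In the true process, the induction still needs a starting point, because the first columns are mostly empty when $u$ is small.

**Lemma 3.8 (Start-up).** Under (10), there is a diagonal pass $t_0$ of sweep 1, with $g_{t_0}\asymp uN$, at which each column is poor with probability at most $1/(8B_{t_0+1})$.

The proof is in Appendix A. By Lemmas 3.7 and 3.8, each column of the true process is rich with probability at least $1/2$, from pass $t_0$ to the end of sweep 2. The same holds for a reference process throughout its sweep.

### 3.4 Each sweep supplies the next

**Lemma 3.9 (Supply).** Assume (10), and consider any of the following cases:

1. the true process, with $t$ a diagonal pass of sweep 2 and $r(t)\ge t_0$;
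2. the true process, with $t$ in sweep 3;
3. the reference process of a sweep $j\ge3$, with $t$ in sweep $j+1$.

Outside an event of probability $N^{-6}$, and after conditioning, $Y_t^-$ is a fixed vector plus independent $\operatorname{Bin}(\nu,\frac12)$ entries, where $\nu=\lceil H_t/4\rceil$.

*Proof.* Put $r=r(t)$. The counts modulo $d_t^-$ do not change during passes $r,\dots,t-1$. After pass $r$, each class modulo $d_t^-$ consists of $H_t$ columns. Each has a free site with probability at least $1/2$.

These columns split into $k\gtrsim L$ independent families of equal size. In cases 1 and 3, group them by their class modulo $d_r$. The families have size $P_r/Q_t=O(1)$, so Lemma 2.1 gives $k\gtrsim L$. In case 2, group them modulo the 5-part of $g_r$, which is at least $L/5$.

By Hoeffding's inequality, the class has fewer than $H_t/4$ free sites with probability at most $e^{-k/8}$. This is at most $N^{-7}$ for large $\Lambda$. Take a union bound over the classes. Then keep exactly $\nu$ bits hidden in each class, and condition on everything else. ∎

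**Lemma 3.10 (Smoothing).** In each case of Lemma 3.9, the process considered has $\varepsilon_t\le N^{-5}$.

*Proof.* Write $A=A_t$ and $P=P_t$. Adding a fixed vector does not change the distance. So consider one fiber with independent entries $Z_1,\dots,Z_A\sim\operatorname{Bin}(\nu,\frac12)$.

For each $s$, expand $\Pr(\sum_kZ_k=s,\ Z\equiv y)$ in characters of $y\in(\mathbb Z/P)^A$. Resampling keeps the coefficients at constant vectors $\xi$ and deletes the others. The coefficient at $\xi$ satisfies

$$\Bigl|\mathbb E\bigl[e^{2\pi i\,\xi\cdot Z/P}\,\mathbf 1_{\sum Z_k=s}\bigr]\Bigr|\le\int_0^1\prod_{k=1}^A\bigl|\cos\pi(\xi_k/P+\phi)\bigr|^\nu\,d\phi .$$

If $\xi$ is not constant, some $\xi_k/P+\phi$ is at distance at least $1/(2P)$ from $\mathbb Z$. The integral is then at most $e^{-\nu/P^2}$. Summing over $s$ and $y$ bounds the distance for one fiber by $(A\nu+1)P^Ae^{-\nu/P^2}$.

By Lemma 2.1, $\nu/P^2\gtrsim L\ge\Lambda\log N$. Also $A=O(1)$ and $P,\nu\le N$, and there are at most $N$ fibers. For large $\Lambda$, their total is at most $N^{-6}$. Convexity finishes the proof. ∎

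**Proposition 3.11 (Regeneration).** Under (10), the true process satisfies

$$E_j:=\sum_{t\text{ in sweep }j}\varepsilon_t\le N^{-3}\qquad\text{for all }j\ge3.$$

*Proof.* Lemma 3.10 gives $E_3\le pN^{-5}$.

Let sweep $j\ge3$ have passes $a+1,\dots,b$, and let $t$ lie in sweep $j+1$. Then $d_b=1$, so $Y_b=n$. The modulus $Q=d_t^-$ divides $P_b=g_b$. By (5), after pass $b$,

$$F_Q=n+\sum_{a<r\le b}\Pi_{\gcd(Q,P_r)}\eta_r .$$

By Lemma 3.4, $Y_t^--(n/Q)\mathbf 1$ is a fixed function of $X_{a+1},\dots,X_b$. The same function applies to the reference process of sweep $j$.

Draw $n$ from its true law. Then run that reference process conditioned on $n^*\equiv n\pmod{P_b}$, an event of probability $1/P_b$. Put

$$\widetilde Y=(Y_t^-)^*+\frac{n-n^*}Q\,\mathbf 1 .$$

By Lemma 3.5, the laws of $\widetilde Y$ and $Y_t^-$ are within $E_j$.

Now condition on $n$ and $Y_t^*$. These determine $n^*$, the integer shift, and the fiber sums of $\widetilde Y$. Since $Y_t^*$ determines $n^*$, the congruence condition does not change the law of $X_t^*$ given $Y_t^*$. It increases the probability of each value of $Y_t^*$ by a factor at most $P_b$. Hence resampling moves the law associated with $\widetilde Y$ by at most $P_b\varepsilon_t^*\le N^{-4}$.

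It follows that $\varepsilon_t\le2E_j+N^{-4}$, so $E_{j+1}\le p(2E_j+N^{-4})$. Thus $E_j\le(3p)^jN^{-4}$. Since $p=O(\log N)$ and $j=O(\log\log N)$, this is at most $N^{-3}$. ∎

### 3.5 Summing over thresholds and passes

**Proposition 3.12 (Rounding errors).** Uniformly in $r$,

$$\int_0^{1/2}\sqrt{\Gamma_r(u)}\,du=O(1).$$

*Proof.* By (9), we may assume $r\ge2$, and the range $u<N^{-0.21}$ contributes

$$O\bigl(N^{-0.21+0.79/4}\bigr)=o(1).$$

Assume (10). If $r$ is not diagonal, then $\eta_r=0$. In sweep 1, $d_r^-$ is a power of 5, so Lemma 3.6(1) gives $\Gamma_r\lesssim1$. In sweeps $j\ge3$, Proposition 3.11 and Lemma 3.6(2) give the same bound.

It remains to treat a diagonal pass $t$ of sweep 2. The source $r(t)$ does not increase with $t$. If $r(t)\ge t_0$, Lemma 3.10 therefore applies to $t$ and to all earlier passes of the sweep. Lemma 3.6(2) gives $\Gamma_t\lesssim1$.

If $r(t)<t_0$, Lemma 3.6(1) gives

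$$\Gamma_t\lesssim Q_t\le P_{t_0}\asymp(N/g_{t_0})^{9/8}\asymp u^{-9/8}.$$

The square root $u^{-9/16}$ is integrable. ∎

**Proposition 3.13 (Total weight).** We have $\sum_r\omega_r=O(\log^{3/2}N)$.

*Proof.* If $r\ge2$ is not diagonal, then $g_r\mid g_{r-1}$ and $\omega_r=0$.

Let $r\ge2$ be a diagonal pass of sweep $j$, with opening prime $q$. The error $\eta_r$ is alive exactly while the $q$-part of $m(r,t)$ exceeds $P_r^-$. This first fails at a pass $t^*$ of sweep $j+1$. There $Q_{t^*}\asymp P_r$, so

$$r(t^*)=r+O(1),\qquad m(r,t^*-1)\asymp d_{t^*}^-.$$

The first term of $\omega_r$ is 1. By Lemma 2.1, its last term is

$$\asymp\frac{\sqrt{H_{t^*}}}{P_{t^*}}\lesssim\sqrt L\,\bigl(1+(L/P_r)^{7/9}\bigr).\tag{15}$$

Up to bounded factors, the terms first decrease and then increase geometrically:

- In sweep $j$, we have $m(r,t)=d_tP_r$, and the term is $\sqrt{d_r/d_t}\,P_r/P_t$. On the diagonal this is $\asymp(d_r/d_t)^{1/2-s_j}$, which decreases by (1). On the tail it increases.
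- In sweep $j+1$ with $j\ge2$, we have $m(r,t)\asymp P_r$. The term grows like $1/g_t$.
- In sweep 2 with $j=1$, we have $m(r,t)\asymp P_r2^z$, where $z$ is the third coordinate of $v_t$. The logarithm of the term grows at the rate $\delta-1.9\delta/2>0$ per step.

Hence (15) also bounds $\omega_r$.

For $r=1$, we have $m(1,t)\asymp2^z$, and the error is no longer alive at the end of sweep 2. The terms behave as above and continue to increase on the tail of sweep 2. So $\omega_1\lesssim\sqrt N/2^{T/2}\asymp L$.

Along a diagonal, $P_r$ at least doubles at each step. Summing (15) gives

$$\sum_r\omega_r\lesssim p\sqrt L+L^{23/18}\log\log N=O(\log^{3/2}N).\qquad∎$$

Lemma 3.2 and the last two propositions give

$$\boxed{\ \mathbb E\,\mathrm{cost}(\mathcal H_N)=O(N\log^{3/2}N),\qquad \sum_t\mathbb ED_t/g_t=O(N\log^{3/2}N).\ }\tag{16}$$

### 3.6 A matching lower bound

Let $u\in[\frac14,\frac12]$, so that $t_0=O(1)$. Case 1 of Lemma 3.9 then applies to all but $O(1)$ of the $\asymp\log N$ diagonal passes $t$ of sweep 2.

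Fix such a pass, and pair up the classes modulo $d_t^-$. In the set $[0,n)$, the two counts of a pair differ by at most 1. In $Y_t^-$, their expected absolute difference is $\gtrsim\sqrt\nu$, whatever the fixed vector in Lemma 3.9 is. By Lemma 2.1,

$$\mathbb EW_{t-1}(u)\gtrsim d_t^-\sqrt\nu\gtrsim\sqrt L\,g_t .$$

By (7), $\mathbb ED_{t-1}\gtrsim N\sqrt L\,g_t$.

Pass $k$ amounts to $I_k$ exchanges at distance $g_k$, so $D_{t-1}\le2\sum_{k\ge t}g_kI_k$. Divide by $g_t$ and sum over the chosen passes $t$. Since $\sum_{t\le k}g_k/g_t\le2$, we obtain

$$\sum_k\mathbb EI_k\gtrsim N\sqrt L\,\log N.$$

This proves part 1 of Theorem 3.1.

### 3.7 The non-monotone completion

Every gap inserted before $g_t$ is a multiple of $g_t$. The array after the pass $g_t$ is therefore the same as for $\mathcal H_N$.

By (6) and (16), the passes $7^Kg_t$ have total expected cost

$$O\bigl(Np+7^{-K}N\log^{3/2}N\bigr)=O(N\log N).$$

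Consider a gap $h=7^kg_t$ with $0\le k<K$. A pass preserves sortedness at earlier gaps [Kn, §5.2.1, Theorem K]. So the array is $7h$-sorted and $g_{t-1}$-sorted. Since $g_{t-1}\mid A_th$, it is also $A_th$-sorted.

As $\gcd(7,A_t)=1$, every integer at least $7A_t$ is a nonnegative combination of 7 and $A_t$. Inversions inside a column therefore span fewer than $7A_t$ steps, and the pass costs $O(N)$. This is Pratt's argument [Pr].

There are $O(pK)=O(\log N\log\log N)$ such passes. This proves part 2 of Theorem 3.1. ∎

## 4 Conclusion

A fixed rule can bring the average cost of Shellsort below Pratt's bound with only $\Theta(\log N)$ passes. The relation $s_js_{j+1}=1/2$ makes the fluctuations left by one sweep just large enough to randomize the rounding in the next. These fluctuations cost a factor $\sqrt{\log N}$ with decreasing gaps, and at most a factor $\log\log N$ in the non-monotone completion.

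The guarantee is for the average case only. Every gap of $\mathcal H_N$ above $\sqrt N$ is a multiple of 5. Placing the smallest fifth of the keys in one class modulo 5 therefore forces $\Omega(N^{3/2})$ operations.

We leave three problems open. Is there an explicit table with average cost $O(N\log N)$? Can one infinite sequence replace our tables for all $N$? And can regeneration be proved for rounded geometric rules such as Liu's, which lack exact divisibility?

## Appendix A. Proof of the Start-up Lemma

Let $\delta$ be the drop of a step on the first diagonal, and put $R=2^\delta$. On this diagonal,

$$R/30\le g_{t-1}/g_t\le60R,\qquad B_t\le3R^{9/8}\quad(t\ge2).$$

Regard the input as $N$ columns with one position each. In sweep 1, the old columns that meet a given new column are independent. For $t\ge2$ this holds because they are distinct modulo $d_t^-$.

By (13), it suffices to find a pass at which each new column receives at least $1.2\ln R$ free sites on average. All numerical estimates below hold for large $R$.

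### A.1 The first row

Put $\lambda_t=uN/g_t$ and $\vartheta=R^{-0.9}$. Let $k\ge0$ be the first index with $\lambda_k\ge\vartheta$. Then

$$g_k\asymp uN,\qquad \sum_{t<k}\lambda_t\le2\vartheta.$$

The diagonal ends at a gap $N^{7/9+o(1)}$, while $uN\ge N^{0.79}$. So it contains pass $k+2$.

Define $a_0(x)=u$ for $0\le x<N$, and

$$a_t(x)=\sum_{\substack{0\le x'<g_{t-1}\\ x'\equiv x\ (\mathrm{mod}\ g_t)}}a_{t-1}(x')\qquad(0\le x<g_t).$$

By induction, $a_t$ is nonincreasing and has mean $\lambda_t$. Telescoping gives $\max a_t-\min a_t\le\max a_{t-1}$. Hence

$$0.99\lambda_t\le a_t(x)\le1.01\lambda_t .$$

### A.2 Upper tails

Let $c_t(x)$ be the number of tokens in column $x$ after pass $t$. Put $\gamma_t=1+2\sum_{s<t}\lambda_s$, which is at most $1.01$ for $t\le k$. We claim that

$$\Pr(c_t(x)\ge i)\le(\gamma_ta_t(x))^i\qquad(t\le k,\ i\ge1).\tag{17}$$

This is clear for $t=0$. Suppose that an old column $x'$ first meets the new column $x$ in row $h$, that is, at position $x'+hg_{t-1}$. For $t\ge2$ we have $h<B_t$. To send $i$ tokens, the old column needs at least

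$$h+1+(i-1)B_t\ge(h+1)i$$

tokens. It therefore sends at least $i$ with probability at most $\rho_{x'}^{\,i}$, where

$$\rho_{x'}=(\gamma_{t-1}a_{t-1}(x'))^{h+1}.$$

For $t=1$ the same bound holds, and only $h=0$ occurs.

Each row contains at most $\lambda_t/\lambda_{t-1}+1$ positions of the new column. Separating row 0 from the others gives

$$\sum_{x'}\rho_{x'}\le\gamma_{t-1}a_t(x)+1.1\lambda_t\lambda_{t-1}\le\gamma_ta_t(x).$$

Use independence and a union bound over the ways to split $i$ among the old columns. This gives $\Pr(c_t(x)\ge i)\le(\sum_{x'}\rho_{x'})^i$, which proves (17).

Each $\rho_{x'}$ is at most $2\vartheta$. So, for $1\le t\le k$,

$$\Pr(c_t(x)=0)\ge\prod_{x'}(1-\rho_{x'})\ge e^{-1.03a_t(x)}.\tag{18}$$

### A.3 Free sites in the first row

For $0\le x<g_t$, let $y_t(x)$ be the probability that position $x$ is a free site after pass $t$. Thus $y_0=2a_0$. Let $\mu_t(x)$ be the sum of $y_{t-1}(x')$ over $0\le x'<g_{t-1}$ with $x'\equiv x\pmod{g_t}$. Column $x$ receives at least $\mu_t(x)$ free sites on average.

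The number $y_t(x)/2$ is the probability that the column receives a free site but no token. Let $z_{x'}$ be the probability that old column $x'$ sends no token. Let $e_{x'}$ be the probability that it sends a free site but no token. By independence,

$$\frac{y_t(x)}2=\prod_{x'}z_{x'}-\prod_{x'}(z_{x'}-e_{x'})\ \ge\ \Bigl(\prod_{x'}z_{x'}\Bigr)\Bigl(1-e^{-\sum_{x'}e_{x'}}\Bigr).$$

For an old column that meets $x$ in row 0, we have $e_{x'}\ge y_{t-1}(x')/2$. With (18),

$$y_t(x)\ge2e^{-1.03a_t(x)}\bigl(1-e^{-\mu_t(x)/2}\bigr)\qquad(1\le t\le k).\tag{19}$$

Using $1-e^{-s}\ge s(1-s/2)$, induction gives

$$y_t(x)\ge2a_t(x)\Bigl(1-3\sum_{1\le s\le t}\lambda_s\Bigr)\ge1.98\,a_t(x)\qquad(t<k).$$

If $k\ge1$, it follows that $\mu_k(x)\ge1.96\lambda_k$. If also $\lambda_k\ge0.65\ln R$, take $t_0=k$.

In the remaining cases, $y_k(x)\ge\vartheta$ for every $x$. For $k=0$ this holds because $y_0=2u$. For $k\ge1$, (19) gives

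$$y_k(x)\ge2e^{-1.05\lambda_k}\bigl(1-e^{-0.98\lambda_k}\bigr).$$

The right side is unimodal in $\lambda_k$, and it exceeds $\vartheta$ at both ends of the interval $[\vartheta,\,0.65\ln R]$. Hence

$$\mu_{k+1}(x)\ge\lfloor R/30\rfloor\,\vartheta\ge1.2\ln R,$$

and we take $t_0=k+1$. In both cases $g_{t_0}\asymp uN$. This proves Lemma 3.8. ∎
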